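# The Exact Worst-Agent Exponent of Linear Distributed Optimization Algorithms over Jointly-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distributed optimization algorithms have error bounds that do not depend on the number of agents $n$. These bounds control an average over the agents, and they allow a single agent to stray by a factor $\sqrt n$. We determine the true power of $n$. Consider any explicit linear time-invariant algorithm whose root-mean-square error converges linearly, uniformly in $n$, on all nonnegative doubly stochastic networks that contract by $\sigma^B$ over every $B$ steps. For quadratic objectives, and for the time-varying sector model, we prove that the worst-case peak error of an agent is $n^{1/p^\star+o(1)}$. Here $p^\star$ is the threshold of a dissipation inequality for *one* agent carrying $B$ scalar virtual signals. The exponent is positive whenever the dimension and the condition ratio exceed one. For DIGing with stepsize $\alpha$, smoothness $L$ and $B=1$, it equals $\log(1-\sqrt{2\alpha L})/(2\log\sigma)$.

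## 1 Introduction

In distributed optimization, $n$ agents with private functions $f_i:\mathbb R^d\to\mathbb R$ use local gradients and messages from their neighbors to solve

$$\operatorname*{minimize}_{y\in\mathbb R^d}\ \sum_{i=1}^n f_i(y).\tag{1}$$

Van Scoy and Lessard [1], extending [2], gave linear matrix inequalities (LMIs) that certify convergence rates for a large class of algorithms on networks that are connected only over windows of $B$ steps. Their rates are independent of $n$. Their Lyapunov function is a sum over agents, however, so the resulting bound on an individual agent carries a factor $\sqrt n$. The individual error matters when a state is the position of a robot, is stored with finite range, or must stay where the bounds on the gradient are valid.

Results on optimal or exact rates, such as [3, 4], do not determine this transient. The closest work is by Colla and Hendrickx [5]. They computed worst-agent bounds for EXTRA numerically, over a fixed number of iterations and with symmetric weights of either sign, and observed slower growth in $n$ than the bound inherited from the average. In control, amplification from agent to agent is known as string instability [6, 7]. Sufficient conditions for size-independent bounds are given in [8], and loss of stability as the connectivity deteriorates is studied in [9]. In our setting the connectivity parameters and the convergence rate stay fixed as $n$ grows.

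We study explicit linear time-invariant algorithms whose root-mean-square error converges uniformly in $n$, with nonnegative weights and either quadratic objectives or time-varying sector bounds. We obtain the following.

- **Exactness.** For every such algorithm and every $B$, the peak error has a growth exponent in $n$, and a test on a single agent determines it without conservatism.
- **Limits on design.** If the dimension and the condition ratio exceed one, the exponent is never zero. Among algorithms with one invariant and bounded constants, its smallest value has order $1-\rho$ as the rate $\rho$ tends to one.
- **A closed form.** For DIGing [10, 11] we compute the exponent when $B=1$. For other $B$ we give bounds whose ratio tends to one as the stepsize tends to zero.

Section 2 describes the model, Section 3 states the general results, and Section 4 treats DIGing. Proofs are in the Appendix.

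**Notation.** Points and gradients are row vectors. We write $\mathbf 1$ for the all-ones vector and $\Pi=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. The symbol $\|\cdot\|$ is the Frobenius norm for states and messages, and the spectral norm for linear maps. For signals indexed by agent and time, $\|z\|_p^p=\sum_{i,k}\|z_i(k)\|^p$. Constants $C$ and $c_0,c_1,\dots$ are positive and independent of $n$, and $C$ may change between occurrences.

## 2 Problem setup

### 2.1 Objective function

At time $k$, agent $i$ evaluates its gradient $u_i(k)$ at a point $y_i(k)$. Let $y_{\rm opt}$ solve (1), and put $\tilde y_i=y_i-y_{\rm opt}$ and $\tilde u_i=u_i-\nabla f_i(y_{\rm opt})$. Fix $0<m\le L$ and let $\kappa=L/m$.

**Assumption 1.** We have $\tilde u_i(k)=\tilde y_i(k)\Delta_i(k)$, where each sequence $\Delta_i$ of $d\times d$ matrices belongs to a set $\mathcal D$. This set is one of the following.

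1. **Quadratic model:** constant symmetric matrices with eigenvalues in $[m,L]$.
2. **Sector model:** all sequences with $\|\Delta(k)-\frac{L+m}2I\|\le\frac{L-m}2$.

*Remark.* The sector model imposes the sector inequality of [1] separately at each time, which is all that the LMIs there use. Smooth strongly convex functions lie between the two models.

### 2.2 Communication network

Fix $\sigma\in(0,1)$ and an integer $B\ge1$.

**Assumption 2.** The gossip matrices $W(k)$ are nonnegative and doubly stochastic, and for every $k$,
$$\|W(k+B-1)\cdots W(k)-\Pi\|\le\sigma^B.$$

*Remark.* This is the assumption of [1] with nonnegativity added. With signed weights, one step of plain averaging can already produce an entry of order $\sqrt n$. With nonnegative weights, any amplification is due to the algorithm.

### 2.3 Algorithm

Each agent has a state $x_i\in\mathbb R^{s\times d}$ and sends a message $z_i\in\mathcal V=\mathbb R^{c\times d}$:

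$$\begin{aligned}x_i(k+1)&=Ax_i(k)+B_uu_i(k)+B_vv_i(k),& y_i(k)&=C_yx_i(k)+D_{yv}v_i(k),\\ z_i(k)&=C_zx_i(k)+D_{zu}u_i(k),& v_i(k)&=\textstyle\sum_jW_{ij}(k)z_j(k).\end{aligned}\tag{2}$$

We require $D_{yv}=0$ or $D_{zu}=0$, so the update is explicit. An initial state is *admissible* if $F\sum_ix_i(0)=0$, for a given matrix $F$ of invariants. As in [1, 2], we assume vectors $\bar x,\hat x,\bar z$ satisfying the fixed-point conditions

$$\begin{gathered}A\bar x+B_v\bar z=\bar x,\quad C_y\bar x+D_{yv}\bar z=1,\quad C_z\bar x=\bar z,\quad F\bar x=0,\\ A\hat x+B_u=\hat x,\quad C_y\hat x=0,\quad C_z\hat x+D_{zu}=0.\end{gathered}$$

This form covers DIGing, EXTRA, NIDS and SVL [2].

The optimal fixed point is $x_i^\star=\bar xy_{\rm opt}+\hat x\nabla f_i(y_{\rm opt})$. Deviations from it obey (2) with $u_i=y_i\Delta_i$. From now on all signals are deviations unless stated otherwise. Each agent is then a linear system from $v$ to $z$, and $z(k)$ is a linear function of $x(k)$.

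**Assumption 3.** There are $\gamma$ and $\rho\in(0,1)$ such that
$$\sum_i\|x_i(k)\|^2\le\gamma^2\rho^{2k}\sum_i\|x_i(0)\|^2\tag{3}$$
for every $n$, every admissible initial state, and all data satisfying Assumptions 1 and 2.

The Lyapunov function of [1] gives (3) when the LMIs there are feasible with $\rho<1$.

Define the **peak error** $M_n$ as the supremum of $\|x_i(k)\|$ over all agents, all times, and all such trajectories with $n$ agents and $\max_i\|x_i(0)\|\le1$. For $n\ge2$ we have $1\le M_n\le\gamma\sqrt n$.

## 3 A worst-agent analysis

### 3.1 Motivation

Take $B=1$ first. A small group of agents can pass a common message, undiminished, to a group whose size is $\sigma^2$ times its own. If each group amplifies the message by $\Gamma$, a chain of shrinking groups reaches amplitude $n^{1/p}$, where $\sigma^2\Gamma^p=1$. This suggests that the peak is governed by the $\ell^p$ gain of one agent.

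When $B>1$, the network can choose when and where to contract, while agents keep information in memory. To account for this we adapt the virtual signal of [1]. At each step, every agent launches a nonnegative number $\varphi$, which is averaged along with the messages for $B$ steps and then removed. On small groups, the sum of squares removed is essentially at most $\sigma^{2B}$ times the sum of squares launched. Our main result shows that this fact and Jensen's inequality capture everything about the network that affects the exponent.

### 3.2 Main result

**Single-agent test.** Let $V:\mathcal V\times\mathbb R_+^B\to[0,\infty]$ be convex with $V(0,0)=0$, and define
$$V_+(z,w)=\inf_{\varphi\ge0}\Big\{\sigma^{2B}\varphi^2+V\big(z,(\varphi,w_1,\dots,w_{B-1})\big)\Big\}.$$
The algorithm *passes the test at order* $p\in[2,\infty)$ if, for some such $V$ and some $C$,

$$\sum_{k<K}\Big[V_+\big(z(k+1),w(k)\big)+\|z(k+1)\|^p\Big]\le\sum_{k<K}\Big[V\big(v(k),w(k)\big)+w_B(k)^2+C\|e(k)\|^p\Big].\tag{4}$$

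The inequality must hold for all $K$, all $\Delta\in\mathcal D$, and all sequences $v(k),e(k)\in\mathcal V$ and $w(k)\in\mathbb R_+^B$. Here $z$ is the output of one agent with zero initial state and input $v+e$.

**Theorem 1 (Main result).** Suppose Assumptions 1–3 hold. The test is passed at order $2$. Let $p^\star\in[2,\infty]$ be the supremum of the orders at which it is passed. Then
$$\theta:=\lim_{n\to\infty}\frac{\log M_n}{\log n}=\frac1{p^\star}.$$
Moreover, the test is passed at every $p\in[2,p^\star)$, and passing it at order $p$ implies $M_n\le Cn^{1/p}$.

When the network contracts at every step, the virtual signals can be eliminated.

**Corollary 1.** If also $B=1$, the test is passed at order $p$ if and only if there are a norm $|\cdot|$ on $\mathcal V$ and a number $\Gamma<\sigma^{-2/p}$ such that every single-agent trajectory from zero satisfies
$$\sum_k|z(k)|^p\le\Gamma^p\sum_k|v(k)|^p.$$
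For $c=1$ the norm can be taken to be Euclidean.

*Remark.* The test involves neither $n$ nor a graph. It is a search over a function, however, and we do not reduce it to a finite LMI. The networks in our matching lower bound are directed and may be dense.

The next theorem describes how small the exponent can be made.

**Theorem 2.** Suppose Assumptions 1–3 hold, $d\ge2$, and $\kappa>1$.

(a) Every algorithm has $\theta>0$. More precisely, there is $\theta_0>0$ such that, for all large $n$, some query point is at distance at least $n^{\theta_0}$ from $y_{\rm opt}$. This occurs for quadratics whose minimizers $r_i$ satisfy $\|r_i-y_{\rm opt}\|\le1$, with agent $i$ started at $\bar xr_i$ in the original coordinates.

(b) Suppose $F$ is a single row, $F\hat x=1$, and $\gamma,\|F\|,\|\bar x\|,\|\hat x\|\le\Lambda$. Then $M_n\ge C^{-1}n^{(1-\rho)/C}$ for all $n\ge2$, where $C$ depends only on $\Lambda,m,L,\sigma,B$.

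(c) There are $\Lambda$ and $C$ such that, for every $\rho$ close enough to one, some algorithm as in (b) has $\theta\le C(1-\rho)$.

Part (b) also applies to algorithms tuned to $n$. Within that class, a bounded peak requires $1-\rho=O(1/\log n)$.

## 4 Case study: DIGing

In the original coordinates, DIGing [10, 11] updates an estimate $x$ and a gradient tracker $g$ by
$$\begin{aligned}x(k+1)&=W(k)x(k)-\alpha g(k),\\ g(k+1)&=W(k)g(k)+\nabla f(x(k+1))-\nabla f(x(k)).\end{aligned}$$
We use the realization in [1], whose message is $(x,g)$ and whose third state stores the previous gradient.

**Theorem 3.** In either model, let $\alpha>0$ be any stepsize for which DIGing satisfies Assumption 3, and put $\beta=\sqrt{2\alpha L}$. Then $\beta<1-\sigma$ and
$$\frac{\log(1-\beta)}{2\log\sigma}\ \le\ \theta\ \le\ \frac{\log(1-B\beta)}{2B\log\sigma},$$
where the upper bound requires $B\beta<1$. In particular, for $B=1$,
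$$\theta=\frac{\log(1-\sqrt{2\alpha L})}{2\log\sigma}.$$

For every fixed $B$, both bounds are asymptotic to $\sqrt{2\alpha L}/(2\log(1/\sigma))$ as $\alpha\to0$. They are the same in the two models, so they also hold for smooth strongly convex functions whenever Assumption 3 holds in the sector model.

With one agent, DIGing is gradient descent, so $1-\rho\le\alpha m$. Its exponent is therefore at least of order $\sqrt{1-\rho}$, whereas Theorem 2(c) attains order $1-\rho$. The convergence rate alone does not reveal this difference.

## Appendix

A *leaky network* on $N$ agents is a sequence of nonnegative matrices $P(k)$, with row and column sums at most one, such that
$$\|P(k+B-1)\cdots P(k)\|\le\sigma^B\quad\text{for all }k.$$
Disjoint unions, restrictions to subsets of agents, and time shifts padded with zeros preserve this property.

**Lemma 1.** (a) Let $\sigma_0<\sigma$. Consider a trajectory with $v(k)=P(k)z(k)$ on $N$ agents, where $P$ is leaky with $\sigma_0$ in place of $\sigma$. For every $n\ge CN$, it is part of an admissible trajectory on $n$ agents satisfying Assumption 2. The other agents form a negated copy or stay at zero. Here $C$ depends only on $\sigma_0,\sigma,B$.

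(b) Fix an integer $q>\sigma^{-2}$. Without the bound on products, the first $K$ rounds can be reproduced for every $n\ge CNq^K$, using only copies of the given initial states, their negatives, and zero.

**Proof.** (a) Add the negated copy and $n-2N$ agents at zero. At each time put
$$\hat P=\operatorname{diag}(P,P,0),\quad a=\mathbf 1-\hat P\mathbf 1,\quad b=\mathbf 1-\hat P^{\mathsf T}\mathbf 1,\quad W=\hat P+\frac{ab^{\mathsf T}}{\mathbf 1^{\mathsf T}a}.$$
Then $W$ is nonnegative and doubly stochastic. The initial states sum to zero. By induction $b^{\mathsf T}z(k)=0$, so the trajectory is unchanged.

For $\varphi\perp\mathbf 1$ we have $b^{\mathsf T}\varphi=-\mathbf 1^{\mathsf T}\hat P\varphi$. Hence $\|(W-\hat P)\varphi\|\le\eta\|\varphi\|$ with $\eta=\sqrt{2Nn}/(n-2N)$. By telescoping, a product of $B$ consecutive matrices $W$ has norm at most $\sigma_0^B+B\eta$ on $\mathbf 1^\perp$. This is at most $\sigma^B$ when $n/N$ is large.

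(b) Make $q^K$ copies. In round $k$, each of the first $q^{K-k-1}$ copies applies $P(k)$ to the messages averaged over the first $q^{K-k}$ copies. All other weights are zero. Each resulting matrix has norm at most $q^{-1/2}<\sigma$, so (a) applies. ∎

Apply Lemma 1(a) to $\lambda P$ and let $\lambda\uparrow1$. This shows that (3) holds on every leaky network, from every initial state. Taking $P=0$ shows that an agent with zero input is uniformly exponentially stable. Hence the operator $S$ from the agents' inputs to their messages, at zero initial state, is uniformly bounded on every $\ell^p$.

**Proof of Theorem 1.** We connect both $M_n$ and the test to the following property.

> $(G_p)$ There is $C$ such that $z=S(Pz+e)$ implies $\|z\|_p^p\le C\|e\|_p^p$, for all leaky networks and all $\Delta_i\in\mathcal D$.

By (3) and variation of constants, $(G_2)$ holds.

*Step 1: $(G_p)$ implies $M_n\le Cn^{1/p}$.* Take a trajectory in the definition of $M_n$. Let $D(k)$ be the diagonal indicator of the agents with $\|z_i(k)\|>R\rho^k$. By (3) there are at most $Cn/R^2$ of them, so $\|\Pi D(k)\|\le C/R$.

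Set $P(k)=\lambda W(k)D(k)$ with $\lambda<1$. A product of $B$ consecutive such matrices is dominated entrywise by $\lambda^BW(k+B-1)\cdots W(k)D(k)$. Its norm is thus at most $\lambda^B(\sigma^B+C/R)$, and $P$ is leaky once $R$ is large in terms of $\lambda$.

Let $z^0$ be the response to the initial states with zero input, so that $\|z^0\|_p\le Cn^{1/p}$. Then $z-z^0=S(P(z-z^0)+e)$, where
$$e=Pz^0+(1-\lambda)WDz+W(I-D)z.$$
It follows that $\|e\|_p\le(1-\lambda)\|z\|_p+C(1+R)n^{1/p}$. Also $\|z\|_p<\infty$ by (3). Choosing $\lambda$ close to one and applying $(G_p)$ gives $\|z\|_p\le Cn^{1/p}$. The same bound follows for the inputs, and then for the states by exponential stability.

*Step 2: a threshold.* Define
$$r(p)=\lim_{j\to\infty}\ \sup\|(SP)^j\|_{\ell^p\to\ell^p}^{1/j},$$
with the supremum over leaky networks and $\Delta_i$. The limit exists by submultiplicativity. If $r(p)<1$, the Neumann series gives $(G_p)$.

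Conversely, stack copies of a network so that each layer listens through $P$ to the preceding layer only. The stack is leaky. With $e=P\zeta$ on its first layer, $(G_p)$ gives
$$\sum_{j\ge1}\|(SP)^j\zeta\|_p^p\le C\|\zeta\|_p^p.$$
The powers of $SP$ are therefore uniformly bounded, and so $J\|(SP)^J\zeta\|_p^p\le C\|\zeta\|_p^p$ for every $J$. Thus $(G_p)$ is equivalent to $r(p)<1$.

Let $\bar p=\sup\{p\ge2:r(p)<1\}$. Since $r(2)<1$, the Riesz–Thorin theorem shows that $r(p)\le1$ implies $r<1$ on $[2,p)$. Consequently $r<1$ on $[2,\bar p)$ and $r>1$ on $(\bar p,\infty)$.

*Step 3: the lower bound.* We show that $\liminf\log M_n/\log n\ge1/\bar p$. This is trivial if $\bar p=\infty$, so let $\bar p<p<p'$. We find a network that amplifies a common message and then connect copies of it in series. The passage from norms to eigenvalues is in the spirit of [13].

A *Markov parameter* is the linear map on $\mathcal V$ from an agent's input at one time to its message at a later time, for some $\Delta\in\mathcal D$. Let $\mathcal A$ be the unital real algebra generated by these maps. A composition series of the $\mathcal A$-module $\mathcal V$ makes every $SP$ block triangular. Each block of $(SP)^j$ is a sum of polynomially many products, each with boundedly many off-diagonal factors. Hence $r(p)>1$ already on some irreducible factor $\mathcal W$.

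Fix $\lambda<1$ so that $\lambda r(p)>1$ on $\mathcal W$. On $\mathcal W$-valued signals, the operators $T=(\lambda SP)^jS$ are uniformly bounded on $\ell^2$ but not on $\ell^p$.

We use the Stein–Weiss theorem [12]. If a linear operator $T$ on scalar sequences satisfies
$$\#\{|T1_I|>a\}\le Ca^{-t}|I|$$
for $t\in\{2,p'\}$, all finite sets $I$ and all $a>0$, then its $\ell^p$ norm is bounded in terms of $C,p,p'$. Apply this to the scalar entries of our operators. For every $R$ we obtain an operator $T$, a basis vector $\zeta$ of $\mathcal W$, a number $a$, and nonempty finite sets $I,O$ of agent–time pairs with
$$a^{p'}|O|\ge R|I|.\tag{5}$$
On $O$, one coordinate of $T(1_I\zeta)$ has constant sign and magnitude at least $a$. The $\ell^2$ bound gives $a^2|O|\le C|I|$, so $a\to\infty$ as $R\to\infty$.

A *module* is a network with input sites $I$ and output sites $O$. Its *matrix* maps $\zeta\in\mathcal V$ to the average message over $O$ when $e=1_I\zeta$. The stack with weights $\lambda P$ that realizes $T$ is a module. Its matrix $G$ lies in $\mathcal A$ and has norm at least $a$ on $\mathcal W$. Every Markov parameter is the matrix of a one-agent module with $|I|=|O|=1$.

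The image of $\mathcal A$ on $\mathcal W$ is a simple algebra, by Wedderburn's theorem. The kernel of its trace form $(X,Y)\mapsto\operatorname{tr}(XY)$ is a proper ideal, hence zero. So some $X$ from a fixed finite list of products of Markov parameters has $|\operatorname{tr}_{\mathcal W}(XG)|\ge c_0a$. The spectral radius of $XG$ on $\mathcal V$ is then at least $c_1a$, with $c_1$ independent of $R$.

Put $q=\lfloor|I|/|O|\rfloor+2$ and build $J$ stages. Stage $\ell$ starts with a level of $q^{J-\ell}$ copies of the module $G$. For each factor of $X$, it continues with a level of $q^{J-\ell}|O|$ copies of the corresponding one-agent module. Replicate every copy with each time shift that places one of its sites in $[0,C_RJ]$, and discard negative times. At each time in this interval, a level has at least as many output sites as the next level has input sites.

At those times, let each input site additionally receive $\varepsilon$ times the average over the simultaneous output sites of the preceding level. Feed the first level in the same way, at time zero only, from $q^{J-1}|I|$ extra agents that send a common message $\zeta_0$. All other agents start at zero.

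The added weights have row and column sums at most $\varepsilon$. Choose $\varepsilon\le1-\lambda$ with $\lambda^B\sigma^B+B\varepsilon<\sigma^B$, independently of $R$. Lemma 1(a) then applies to the whole network, which has $O_R(Jq^J)$ agents.

Because all time shifts are present, each level acts on the averaged message as a causal convolution of bounded length. The coefficients sum to $\varepsilon$ times the matrix of its module. For $C_R$ large enough, the averaged outputs of the last level thus sum over $[0,C_RJ]$ to $(\varepsilon^bXG)^J\zeta_0$. Here $b$, the number of levels per stage, is bounded independently of $R$.

A dominant eigenvector of $XG$ lies in its complexified range. It is therefore a linear combination of finitely many messages that an agent can send at time zero from a state of norm at most one. For one of these choices of $\zeta_0$, some agent reaches a state of norm $\Omega_R((c_2a)^J/J)$, with $c_2$ independent of $R$. By Lemma 1(a),
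$$\liminf_{n\to\infty}\frac{\log M_n}{\log n}\ge\frac{\log(c_2a)}{\log q}.$$
By (5), $q\le2+a^{p'}/R\le(c_2a)^{p'}$ for large $R$, so the right side is at least $1/p'$. Let $p'\downarrow\bar p$.

Steps 1–3 give $\theta=1/\bar p$. It remains to show that the test is equivalent to $(G_p)$.

*Step 4: the test implies $(G_p)$.* On a leaky network put $v=Pz$. Attach labels $\omega_i(k)\in\mathbb R_+^B$ to the messages by
$$\omega(0)=0,\qquad w(k)=P(k)\omega(k),\qquad\omega_i(k+1)=\big(\varphi_i(k+1),w_{i,1}(k),\dots,w_{i,B-1}(k)\big),$$
where $\varphi_i(k+1)$ nearly attains $V_+(z_i(k+1),w_i(k))$. Convexity, $V\ge0$, $V(0,0)=0$ and the bounds on row and column sums give
$$\sum_iV(v_i(k),w_i(k))\le\sum_iV(z_i(k),\omega_i(k)).$$
Together with (4), this shows by induction on time that all these terms are finite.

The last component of $w(k)$ is $P(k)\cdots P(k-B+1)\varphi(k-B+1)$, with $\varphi=0$ at nonpositive times. Its squared norm is at most $\sigma^{2B}\|\varphi(k-B+1)\|^2$. Sum (4) over the agents. The terms in $V$ and the virtual terms on the left dominate those on the right, up to an arbitrarily small error. This leaves $(G_p)$.

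*Step 5: $(G_p)$ implies the test.* As in the lossless S-procedure [14], we combine time-shifted trajectories and use a separation argument. Let $C$ be the constant in $(G_p)$.

A *name* is a pair $h=(z_h,\pi_h)$. Here $z_h$ is a message that an agent started at zero can send, and $\pi_h$ is a finitely supported measure of mass at most one on previously constructed names. The construction starts with $\pi_h=0$, so every name has a finite rank. Define a kernel on names by $Q(h,\cdot)=\pi_h$.

A *run* consists of $\Delta\in\mathcal D$, a horizon $K$, and for each $k<K$ such a measure $\pi_k$, a disturbance $e(k)$, and a finitely supported function $\nu_k\ge0$ on names. The agent starts at zero and receives $v(k)+e(k)$, where $v(k)=\sum_h\pi_k(h)z_h$. Its next message gets the name $h_k=(z(k+1),\pi_k)$. We require
$$\sum_hQ^B(h_k,h)^2/\nu_k(h)\le1,\tag{6}$$
with $0/0=0$. Writing $\delta_h$ for a point mass, define the *profit* and *balance* of the run by
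$$\chi=\sum_k\big(\|z(k+1)\|^p-C\|e(k)\|^p\big),\qquad b=\sum_k\big(\delta_{h_k}-\pi_k,\ \sigma^{2B}\delta_{h_k}-\nu_k\big).$$

*Claim.* If finitely many runs and weights $t_j>0$ satisfy $\sum_jt_jb_j\ge0$, then $\sum_jt_j\chi_j\le0$.

To prove this, let $\mu$ be the weighted sum of all the $\delta_{h_k}$. The first component of the balance gives $\mu Q\le\mu$. By (6) and Cauchy–Schwarz, $(Q^B\varphi)(h_k)^2\le\sum_h\nu_k(h)\varphi(h)^2$ for every $\varphi$. The second component therefore gives $\|Q^B\|_{L^2(\mu)}\le\sigma^B$.

At every integer time, start $\lceil Rt_j\rceil$ new agents on run $j$. At each time, the number $N(h)$ of agents sending name $h$ is the same, and $N/R\to\mu$ as $R\to\infty$, with the same finite support. Let an agent about to produce $h$ put weight $\lambda Q(h,h')/N(h')$ on each current sender of $h'$.

The row sums are at most $\lambda$, and the column sums are $\lambda(NQ)(h')/N(h')$. A product of $B$ consecutive matrices first averages within names and then applies $\lambda^BQ^B$. So for fixed $\lambda<1$ and large $R$, the leaky bounds hold.

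Keep only the agents started at times $0,\dots,D$. The disturbances $e+(1-\lambda)v$ make them follow their runs, with further corrections near the two ends whose total cost does not grow with $D$. Apply $(G_p)$, divide by $RD$, and let $D\to\infty$, $R\to\infty$ and $\lambda\uparrow1$, in that order. This proves the claim.

On pairs $\xi$ of finitely supported real functions of names, define
$$\Phi(\xi)=\inf\Big\{-\sum_jt_j\chi_j:\ t_j\ge0,\ \sum_jt_jb_j\ge\xi\Big\}.$$
Every name $h$ can be produced by a run whose only nonzero measure is $\pi_h$, used in the last step, since the disturbances can supply the required inputs. This run can be chosen to consume only names of lower rank, in both components. By induction on rank, $\Phi<\infty$ everywhere. The claim gives $\Phi(0)=0$, so $\Phi$ is finite and sublinear.

By Hahn–Banach there is a linear functional below $\Phi$. Its coefficients are nonnegative because $\Phi(\xi)\le0$ for $\xi\le0$. Write them as $(\psi(h),\varphi(h)^2)$ with $\varphi\ge0$. Every run has $\Phi(b)\le-\chi$. The infimum of $\sum_h\nu_k(h)\varphi(h)^2$ subject to (6) is $(Q^B\varphi)(h_k)^2$. Hence
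$$\chi+\sum_k\big[\psi(h_k)+\sigma^{2B}\varphi(h_k)^2\big]\le\sum_k\big[(Q\psi)(h_k)+(Q^B\varphi)(h_k)^2\big].\tag{7}$$

Now set
$$V(v,w)=\inf\Big\{\sum_h\pi(h)\psi(h):\ \sum_h\pi(h)z_h=v,\ \ \sum_h\pi(h)(Q^{\ell-1}\varphi)(h)=w_\ell\ \ (1\le\ell\le B)\Big\},$$
where $\pi$ ranges over finitely supported measures of mass at most one. This function is convex, nonnegative, and zero at the origin.

Given data for which the right side of (4) is finite, choose each $\pi_k$ nearly optimal for $V(v(k),w(k))$. In the resulting run, $(Q^\ell\varphi)(h_k)=w_\ell(k)$ for $1\le\ell\le B$. Taking $\pi=\delta_{h_k}$ in the definition of $V$ shows that
$$V_+(z(k+1),w(k))\le\psi(h_k)+\sigma^{2B}\varphi(h_k)^2.$$
Thus (7) implies (4). ∎

**Proof of Corollary 1.** Let $P$ be nonnegative with row sums at most one. Jensen's inequality gives $|(Pz)_i|^{p/2}\le\sum_jP_{ij}|z_j|^{p/2}$, so
$$\sum_i|(Pz)_i|^p\le\|P\|^2\sum_i|z_i|^p.\tag{8}$$
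A norm as in the statement therefore gives $r(p)\le\sigma^{2/p}\Gamma<1$.

Conversely, given $V$, put $U(v)=\inf_{w,e}\{V(v-e,w)+w^2+C\|e\|^p\}$. Then $U$ is convex, $0\le U\le C\|\cdot\|^p$, and $\sigma^2U\le V_+$. By (4), an agent with input $v$ satisfies
$$\sum_k\big[\sigma^2U(z(k))+\|z(k)\|^p\big]\le\sum_kU(v(k)).$$
This inequality, convexity and the growth bound survive replacing $U(v)$ by $t^{-p}U(tvO)$, for $t>0$ and orthogonal $O$. Average over $O$ and over $\log t\in[0,T]$, and take a locally uniform subsequential limit as $T\to\infty$. We may thus assume that $U$ is $p$-homogeneous and orthogonally invariant.

Then $|\cdot|^p=U+\|\cdot\|^p$ defines a norm with gain strictly below $\sigma^{-2/p}$. For $c=1$, invariance makes it a multiple of the Euclidean norm. ∎

**Lemma 2.** Suppose $B\beta<1$ and that, for each $p\ge2$, there is a norm in which all single-agent trajectories from zero satisfy
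$$\sum_{k<K}|z(k+1)-v(k)|^p\le\beta^p\sum_{k\le K}|z(k)|^p\quad\text{for all }K.$$
Then $\theta\le\log(1-B\beta)/(2B\log\sigma)$.

**Proof.** By (8), a product of $t$ consecutive leaky matrices has $\ell^p$ norm at most $\sigma^{2B\lfloor t/B\rfloor/p}$. These bounds sum to $B/(1-\sigma^{2B/p})$. Variation of constants and Young's inequality give, on every finite horizon and in the given norm,
$$\|z\|_p\le\frac B{1-\sigma^{2B/p}}\big(\beta\|z\|_p+\|e\|_p\big).$$
Thus $(G_p)$ holds whenever $\sigma^{2B/p}<1-B\beta$. Apply Step 1, together with the bound $\theta\le1/2$. ∎

**Proof of Theorem 2.** For a Hessian $H$, let $R_H(y)=\bar xy+\hat xyH$. An agent in this state sends $\bar zy$. If it also receives $\bar zy$, it queries $y$ and does not move. By (3), two agents that start at $R_H(y)$ and $R_{H'}(y')$ and use $W=\Pi$ converge to $R_H(y'')$ and $R_{H'}(y'')$, where
$$y''=(yH+y'H')(H+H')^{-1}.\tag{9}$$

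Such a mean can leave the unit ball (compare [15]). Choose a unit vector $\xi$ that is not an eigenvector of $H$, and put
$$y=\frac{\xi H}{\|\xi H\|},\qquad U=2\xi^{\mathsf T}\xi-I,\qquad y'=yU,\qquad H'=UHU.$$
Then $y''=a\xi$ with $a=\|\xi H\|/(\xi H\xi^{\mathsf T})>1$.

(a) Take finitely many rotations of this configuration, so that the convex hull of the points $a\xi$ contains a ball about zero of radius $a'>1$. Use only the Hessians that occur in them.

In a *meeting*, two agents average their messages and update once. Let $\mathcal K_k(H)$ be the convex hull of the states that an agent with Hessian $H$ can reach after a $k$-round knockout tournament of meetings. The $2^k$ participants may start at any states $R_{H'}(r)$ with $\|r\|\le1$. These sets are symmetric, and they increase with $k$ because identical agents at rest remain at rest. Since a meeting is linear in the pair of states, $\mathcal K_{k+1}$ is the convex hull of the outcomes of meetings between states in $\mathcal K_k$.

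Let $\mathcal K(H)$ be the closure of $\bigcup_k\mathcal K_k(H)$, and let $Y_H=\{y:R_H(y)\in\mathcal K(H)\}$. The mean (9) of points of $Y_H$ and $Y_{H'}$ lies in both sets. Iterating (9) with $y'$ fixed converges to $y'$, since $H(H+H')^{-1}$ has eigenvalues in $(0,1)$. Hence all the $Y_H$ coincide, and they contain the ball of radius $a'$.

For $1<b<a'$, the compact set $b\mathcal K_0(H)$ lies in the relative interior of $\mathcal K(H)$. It is therefore contained in $\mathcal K_K(H)$ for some $K$, which we choose to work for all $H$. By linearity, $b^j\mathcal K_0(H)\subseteq\mathcal K_{jK}(H)$ for every $j$.

The query made on meeting an identical agent is a linear function of the state, and equals $y$ at $R_H(y)$. So some tournament of $jK+1$ rounds contains a query of norm at least $b^j$. Lemma 1(b) reproduces it for every $n\ge C(2q)^{jK+1}$. The error $R_H(r)$ corresponds to the function $\frac12(y-r)H(y-r)^{\mathsf T}$ and the initial state $\bar xr$, and the negated copy ensures $y_{\rm opt}=0$. This proves (a).

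(b) On the complete graph, arbitrary initial states become admissible after subtracting $R_{H_i}(y_\infty)$, where
$$y_\infty=\Big(F\sum_ix_i(0)\Big)\Big(\sum_iH_i\Big)^{-1}.$$
So (3) governs convergence to these states. In the configuration above, suppose we can produce a state $x$ with $\|x-R_H(ty)\|\le\delta t$. Take $\ell$ copies of this construction, $\ell$ copies reflected by $U$, and one new agent at zero. Give the new agent the Hessian $H''=O^{\mathsf T}HO$, where $O$ is orthogonal and $yO=\xi$.

Join the $2\ell$ produced states and the new agent by the complete graph for $T$ rounds. Their limit satisfies $\|y_\infty-t'\xi\|\le Ct/\ell$, where
$$t'=\frac{Fx\,\xi^{\mathsf T}}{\xi H\xi^{\mathsf T}},\qquad|t'-at|\le C\delta t.$$
The new agent thus ends within $C(1/\ell+\sqrt\ell\,\rho^T)t$ of $R_{H''}(t'\xi)$.

Choose $\delta\le m/(2\Lambda)$ so small that $t'\ge\sqrt a\,t$. Then choose $\ell$, and then $T=\lceil C/(1-\rho)\rceil$, so that the last distance is at most $\delta t$. Rotating by $O^{\mathsf T}$ restores the hypothesis with $t'$ in place of $t$.

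Starting from $R_H(y)$, after $jT$ rounds with at most $(2\ell+1)^j$ agents we obtain $\|x\|\ge\|Fx\|/\Lambda\ge ma^{j/2}/(2\Lambda)$. All initial states have norm at most $\Lambda(1+L)$. Lemma 1(b) gives the claim.

(c) Put $\bar L=(L+m)/2$ and consider the proportional–integral method
$$x^+=v-\varepsilon(u/\bar L-x-\eta),\qquad\eta^+=\eta+\varepsilon(u/\bar L-x-\eta),\qquad y=z=x.$$
It has $F=\bar L(1,1)$, $\bar x=(1,-1)^{\mathsf T}$ and $\hat x=(0,1/\bar L)^{\mathsf T}$. Assumption 1 gives $\|u/\bar L-x\|\le\varrho\|x\|$ with $\varrho=(\kappa-1)/(\kappa+1)$.

The invariant gives $\|x\|\le\|\eta\|+\|(I-\Pi)x\|$ for the stacked variables. A product of $t$ gossip matrices has norm at most $\sigma^{t-B+1}$ on $\mathbf 1^\perp$. So $\|\eta\|$ and $\|(I-\Pi)x\|$ are bounded by sequences satisfying
$$a^+=(1-\varepsilon)a+\varepsilon\varrho(a+b),\qquad b^+=\sigma b+C_1\varepsilon(a+b),$$
whose initial values are at most a constant times the initial error. For small $\varepsilon$, the quantity $a+(1-\varrho)b/(2C_1)$ contracts by $\rho=1-\varepsilon/(\kappa+1)$. This proves (3) with $\gamma$ independent of $\varepsilon$.

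For one agent started at zero, Young's inequality gives $\|\eta\|_p\le\|x\|_p$ on every finite horizon. Lemma 2 therefore applies with $\beta=2\varepsilon$. ∎

**Proof of Theorem 3.** Rescale the tracker as $g'=(\alpha/\beta)g$, and rescale its input likewise. Since $\alpha L/\beta=\beta/2$, an agent started at zero satisfies
$$x(k+1)-v^x(k)=-\beta g'(k),\qquad\|g'(k+1)-v^{g'}(k)\|\le\tfrac\beta2\big(\|x(k+1)\|+\|x(k)\|\big).$$
Lemma 2 with $|z|^p=\|x\|^p+\|g'\|^p$ gives the upper bound.

Networks allowed for $B=1$ are allowed for every $B$, so the remaining claims need only be proved for $B=1$. Take $\Delta=LI$. With zero input, the characteristic polynomial $t^2+\alpha L(t-1)$ must be stable, which forces $\beta<1$.

For any $\zeta\ne0$, the signals
$$x(k)=g'(k)=(-1)^k\zeta,\qquad v(k)=-(1-\beta)z(k)$$
form a single-agent trajectory. The response to this input from zero differs from it by an exponentially decaying term. Hence the gain is at least $1/(1-\beta)$ for every norm and every $p$.

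By Corollary 1, passing the test at order $p$ requires $\sigma^{2/p}<1-\beta$. The case $p=2$ gives $\beta<1-\sigma$, and Theorem 1 gives the lower bound on $\theta$. ∎
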